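# Round Complexity of Active Set Identification in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Oberlin and Wright showed that one linear program, built from first-order data near a solution, identifies the active constraints of a nonlinear program under the Mangasarian-Fromovitz and second-order conditions. They asked whether a "sufficient subset" of these constraints can be found inexpensively. We determine the cost of both tasks in a model that counts rounds of linear algebra. In one round, a scheme evaluates $S$ polynomials of degree at most $S$ in the data, to a fixed but arbitrarily high relative precision. All other computation is free. For $n$ variables, $m\ge n$ inequalities, and $S\ge Cm^5$, we prove that $\Theta(1+n\log(2m/n)/\log S)$ rounds are necessary and sufficient. For $m=n^2$ and polynomial $S$ this is $\Theta(n)$, whereas one round is enough when the active gradients are independent. If intermediate results can be reused exactly, $\Omega(\sqrt n)$ rounds are still needed. The lower bounds hold for randomized schemes that need only find a sufficient subset on smooth, strictly complementary convex programs. The upper bound is nonuniform and is not a practical algorithm.

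**Keywords** nonlinear programming · active constraint identification · degeneracy · lower bounds

**Mathematics Subject Classification (2020)** 90C30 · 90C60 · 68Q17

## 1 Introduction

Our subject is the nonlinear program

$$\min f(x)\quad\text{subject to}\quad h(x)=0,\ \ c(x)\le 0, \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^p$, and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$.

Given a point $x$ near a solution $x^*$, we wish to know which inequalities are active at $x^*$. A threshold test settles the matter if a good multiplier estimate is at hand. If the active gradients are independent, one linear system supplies such an estimate. Oberlin and Wright [11] treated the remaining case. They first identified the active set with a mixed-integer program, and then replaced this by a linear program. Their paper ends by asking whether some sufficient subset of the active set can be identified inexpensively.

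We show that the linear program cannot in turn be replaced by a short sequence of linear systems. We measure cost in *rounds*. A round evaluates $S$ polynomials of degree at most $S$ in the first-order data, to a relative precision that does not depend on the data. With polynomial $S$, one round can solve polynomially many linear systems. For $m\ge n\ge 7$, $p=0$, $S\ge Cm^5$, and sufficiently high precision, the least number of rounds is

$$\Theta\left(1+\frac{n\log(2m/n)}{\log S}\right). \tag{2}$$

The order is the same for finding the whole active set under the assumptions of [11] as for finding a sufficient subset, in the sense of [8], on convex programs with strict complementarity. The lower bound assumes nothing about the size of the neighborhood in which the scheme works. It also holds for strongly convex quadratic programs, provided the scheme tolerates slight noise in the data.

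### 1.1 Assumptions and Background

We write $g=\nabla f$, and $J$ and $A$ for the Jacobians of $h$ and $c$. The Lagrangian is $\mathcal L=f+\mu^Th+\lambda^Tc$, and $\mathcal A^*=\{i\mid c_i(x^*)=0\}$. The vector of ones is $e$, and $z_\pm=\max(\pm z,0)$. The KKT conditions are

$$\nabla_x\mathcal L(x^*,\mu^*,\lambda^*)=0,\qquad h(x^*)=0,\qquad 0\ge c(x^*)\perp\lambda^*\ge0. \tag{3}$$

The Mangasarian-Fromovitz constraint qualification (MFCQ) requires that $J(x^*)$ have full row rank, and that some $v$ satisfy $J(x^*)v=0$ and $\nabla c_i(x^*)^Tv<0$ for all $i\in\mathcal A^*$. The second-order condition requires $v^T\nabla^2_{xx}\mathcal L(x^*,\mu^*,\lambda^*)v>0$ for every multiplier in (3) and every $v\ne0$ with

$$J(x^*)v=0,\qquad g(x^*)^Tv=0,\qquad \nabla c_i(x^*)^Tv\le0\ \ (i\in\mathcal A^*).$$

We use three classes of problems, $\mathcal Q\subset\mathcal C\subset\mathcal P$.

- $\mathcal P$ consists of the problems (1), each with a designated point $x^*$ at which (3), MFCQ, and the second-order condition hold.
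- $\mathcal C$ consists of the problems with $p=0$ and $C^\infty$ data in which $f$ is strongly convex, each $c_i$ is convex, a strictly feasible point exists, and some optimal multiplier is positive on all of $\mathcal A^*$.
- $\mathcal Q$ consists of the members of $\mathcal C$ with $f$ quadratic and $c$ affine.

A set $\mathcal W$ is a *sufficient subset* if $\mathcal W\subset\mathcal A^*$ and (3) holds for some multiplier with $\lambda_i^*=0$ for all $i\notin\mathcal W$. This is the property obtained in [11, Theorem 3] and studied under this name by Lewis and Wright [8].

Define the KKT residual and its least value by

$$\psi(x,\mu,\lambda)=\|\nabla_x\mathcal L(x,\mu,\lambda)\|_1+\|h(x)\|_1+\|\min(\lambda,-c(x))\|_1,\qquad \omega(x)=\inf_{\lambda\ge0,\ \mu}\psi(x,\mu,\lambda).$$

Our upper bound uses the following known error bound.

**Theorem 1** ([11, Theorem 4(ii)]) *For each problem in $\mathcal P$ there is $\bar C$ such that $\|x-x^*\|\le\bar C\omega(x)$ for all $x$ near $x^*$.*

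It also uses a standard count [15, 12]: for an absolute constant $C_0$, any $s$ real polynomials of degree at most $d\ge1$ in $N$ variables attain at most $(C_0sd)^N$ sign vectors in $\{-,0,+\}^s$.

### 1.2 Related Work

The threshold test is due to Facchinei, Fischer, and Kanzow [4]. Lewis and Wright [8] obtain sufficient subsets from a proximal subproblem. Curtis, Robinson, and Zebiane [2] extend the schemes of [11] to noisy data, and they prove a limit on the noise that any rule can tolerate. Their limit concerns the quality of the data, not the amount of computation. The schemes in [2, 8, 11] that handle dependent gradients all solve a linear program or a harder subproblem. We know of no published lower bound that explains why.

Our lower bound restricts a computation to a one-parameter family of inputs and counts roots. This idea comes from Mulmuley [10], who used it to obtain square-root lower bounds on parallel time for network flow problems. Corollary 1 below is a bound of the same type. Linear programs with very many parametric breakpoints are classical; see Amenta and Ziegler [1]. The family in Subsection 3.2 is of this kind, arranged so that its scales can be separated at will.

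Such arguments do not apply directly to identification, where the scheme may assume that $x$ is arbitrarily close to the solution. Subsection 3.1 removes this obstacle. The oscillating functions used there are in the spirit of Robinson's example of a nonisolated minimizer [13], although our programs are convex.

Gleixner and Steffy [6] and Dadush, Natura, and Végh [3] solve linear programs by alternating approximate solves with exact linear algebra. Strongly polynomial algorithms for linear programming have recently been reported; see [16] and its references. We make no use of them, and they are compatible with our bounds, which concern sequential rounds.

The upper bound is a point location result. Meiser [9] used random sampling to locate a point among hyperplanes. Grigoriev [7] treated general polynomials, using tests whose degree can grow in proportion to the number of polynomials. We need tests of much lower degree, and we obtain them from approximate values and from isolation by random subsets, as in Valiant and Vazirani [14].

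### 1.3 Organization of the Paper

Section 2 defines the model and reviews the cases in which one round is enough. Section 3 proves the lower bounds, and Section 4 proves the matching upper bound. Section 5 discusses the scope of the results. An elementary construction is deferred to Appendix A.

## 2 Identification in Rounds

Fix the dimensions $n$, $m$, and $p$. The *data* at $x$ form the vector

$$\xi(x)=(f(x),g(x),h(x),J(x),c(x),A(x))\in\mathbb R^N,\qquad N=(n+1)(m+p+1).$$

As in [11], a scheme uses $x$ only through these data.

**Definition 1** An *$(R,W,D)$-scheme* with precision $\epsilon\in(0,1)$ works on an input $\xi\in\mathbb R^N$ for at most $R$ rounds and then returns an index set. In each round it names at most $W$ real polynomials $P$ of degree at most $D$. For each of them it receives a reply $(1+\delta)P(\xi)$, where $|\delta|\le\epsilon$. The polynomials and the output may depend in any way on earlier replies and on random bits.

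We call $W$ the *width*, and we assume $W,D\ge1$. The precision may depend on the dimensions, but not on $\xi$. Every reply has the correct sign, so comparisons and zero tests are exact.

A scheme *identifies $\mathcal A^*$* on a class if, for each problem in the class and all $x$ in some neighborhood of $x^*$, it returns $\mathcal A^*$ on input $\xi(x)$ with probability at least $2/3$, however the errors $\delta$ are chosen. Identification of a sufficient subset is defined in the same way. The scheme does so *stably* if the same holds for all inputs $\xi$ with $\|\xi-\xi(x)\|\le\|x-x^*\|^\kappa$. The neighborhood and the exponent $\kappa>0$ may depend on the problem.

By Cramer's rule, the solution of a nonsingular linear system consists of quotients of determinants. A single round of polynomial width and degree can therefore solve polynomially many systems formed from the data and from earlier replies. It can carry out a simplex pivot or a block exchange of working-set indices in exact arithmetic, or an interior-point iteration with rounded iterates. Between rounds the scheme may do anything with the replies, including solving linear or integer programs.

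Two known cases take one round. In both, one forms a residual $\psi$ that tends to zero and is bounded below by a multiple of $\|x-x^*\|$, and returns $\{i\mid c_i(x)\ge-\psi^{1/2}\}$. This set equals $\mathcal A^*$ near the solution, even if $c_i$ and $\psi$ are known only up to constant factors [4].

In the first case, estimates $(\mu,\lambda)$ approaching an optimal multiplier are supplied with the data. In the second, the gradients of the equalities and active inequalities are independent. Following Glad and Polak [5], one then takes $(\mu,\lambda)$ to minimize

$$\|g+J^T\mu+A^T\lambda\|^2+\sum_i c_i^2\lambda_i^2.$$

The normal equations are nonsingular near $x^*$, and their solution tends to $(\mu^*,\lambda^*)$. In either case $\|\lambda_-\|_1\le\psi$, so $\omega(x)\le\psi(x,\mu,\lambda_+)=O(\psi)$, and Theorem 1 gives the required lower bound on $\psi$.

## 3 Lower Bounds for Degenerate Problems

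We first show that the status of one constraint can encode the solvability of an arbitrary system $Bv>0$. We then construct a system whose solvability depends on the last digit of a parameter. Finally, we show that a scheme learns few digits per round.

### 3.1 Convex Programs That Encode Linear Inequalities

For $\nu=1,2,\dots$, put

$$t_\nu=\frac1{2\pi\nu},\qquad w_\nu=(2\pi\nu)^2\exp(-2\pi\nu).$$

We need convex functions that have equal slopes but different values at the points $t_\nu$. The following lemma is proved in Appendix A.

**Lemma 1** *For each $a\in[0,1/8]$ there is a convex $C^\infty$ function $\phi_a:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$ and satisfies*

$$\phi_a(t_\nu)=(1+a)\exp(-2\pi\nu),\qquad \phi_a'(t_\nu)=w_\nu,\qquad \nu=1,2,\dots$$

Let $B$ be a matrix with rows $b_1^T,\dots,b_{m-1}^T$ and $d$ columns. We use variables $x=(y,z,\zeta)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, and we write $e_\zeta=(0,0,1)$. For $t,w>0$, let $\xi(B,t,w)$ be the data vector

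$$\begin{aligned}
c_i&=0, & \nabla c_i&=a_i:=(b_i,\,wb_i,\,-w),\qquad i<m,\\
c_m&=-t, & \nabla c_m&=-e_\zeta,\\
f&=t+t^2/2,\qquad & g&=(1+t)e_\zeta-\textstyle\sum_{i<m}a_i.
\end{aligned}\tag{4}$$

For fixed $t$ and $w$, this vector is an affine function of $B$.

**Lemma 2** *If $Bv>0$ has no solution, then for all $t,w>0$ there is a problem in $\mathcal Q$ with $\xi(x^*)=\xi(B,t,w)$ and $m\notin\mathcal A^*$.*

*Proof.* With $g$ as in (4), consider

$$\min\ t+t^2/2+g^Tx+\tfrac12\|x\|^2\quad\text{subject to}\quad a_i^Tx\le0\ \ (i<m),\qquad -t-\zeta\le0.$$

The data at the origin are (4), and $e_\zeta$ is strictly feasible. Gordan's theorem gives $\bar\lambda\ge0$ with $e^T\bar\lambda=1$ and $B^T\bar\lambda=0$. Hence $\sum_{i<m}\bar\lambda_ia_i=-we_\zeta$. It follows that (3) holds at $x^*=0$ with

$$\lambda_i^*=1+(1+t)\bar\lambda_i/w>0\ \ (i<m),\qquad \lambda_m^*=0.$$

The active set is $\{1,\dots,m-1\}$. □

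**Lemma 3** *Suppose that $Bv>0$ has a solution.*

*(i) There are a problem in $\mathcal C$ and points $x^\nu\to x^*$ such that $\xi(x^\nu)=\xi(B,t_\nu,w_\nu)$ for all large $\nu$.*

*(ii) There are a problem in $\mathcal Q$ and points $x^\nu\to x^*$ such that, for every $\kappa>0$, we have $\|\xi(x^\nu)-\xi(B,t_\nu,w_\nu)\|\le\|x^\nu-x^*\|^\kappa$ for all large $\nu$.*

*In both problems, every sufficient subset contains $m$.*

*Proof.* (i) Scale a solution $v$ so that $\gamma_i:=b_i^Tv-1\ge8$ for all $i<m$. Define the convex constraint functions

$$c_i(x)=b_i^Ty+\gamma_i\,\phi_{1/\gamma_i}\!\left(\frac{b_i^Tz-\zeta}{\gamma_i}\right)\ \ (i<m),\qquad c_m(x)=-\zeta,$$

and the points $x^\nu=(-\phi_0(t_\nu)v,\ t_\nu v,\ t_\nu)$. At $x^\nu$ the argument of $\phi_{1/\gamma_i}$ equals $t_\nu$. For $i<m$, Lemma 1 therefore gives

$$c_i(x^\nu)=\exp(-2\pi\nu)\left[-(\gamma_i+1)+\gamma_i(1+1/\gamma_i)\right]=0,\qquad \nabla c_i(x^\nu)=(b_i,\,w_\nu b_i,\,-w_\nu).$$

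Next let

$$\tilde f(x)=\zeta+\tfrac12\zeta^2+\tfrac12\|y+\phi_0(\zeta)v\|^2+\tfrac12\|z-\zeta v\|^2-\sum_{i<m}c_i(x).$$

The two squared norms vanish at $x^\nu$, as do their gradients. The value and gradient of $\tilde f$ at $x^\nu$ are thus those in (4), with $(t,w)=(t_\nu,w_\nu)$.

To obtain a strongly convex objective, compare $\tilde f$ with the strongly convex quadratic

$$q(x)=\zeta-\sum_{i<m}b_i^Ty+\tfrac12\left(\zeta^2+\|y\|^2+\|z-\zeta v\|^2\right).$$

The difference $\tilde f-q$ vanishes at the origin together with all its derivatives. Let $\chi$ be a $C^\infty$ function with compact support that equals $1$ near the origin, and set

$$f(x)=q(x)+\chi(x/\alpha)\,(\tilde f(x)-q(x)).$$

The Hessian of the second term tends to zero uniformly as $\alpha\downarrow0$. We fix $\alpha$ so small that $f$ is strongly convex. Since $f=\tilde f$ near the origin, the data at $x^\nu$ are as claimed for large $\nu$.

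At $x^*=0$ all constraints are active, and

$$\nabla c_i(0)=(b_i,0,0)\ \ (i<m),\qquad \nabla c_m(0)=-e_\zeta,\qquad g(0)=e_\zeta-\sum_{i<m}(b_i,0,0). \tag{5}$$

Thus (3) holds with $\lambda^*=e$. Small positive multiples of $(-v,0,1)$ are strictly feasible, so the problem belongs to $\mathcal C$. The last component of $\nabla_x\mathcal L=0$ forces $\lambda_m^*=1$ for every optimal multiplier. Hence every sufficient subset contains $m$.

(ii) Minimize $\zeta-\sum_{i<m}b_i^Ty+\frac12\|x\|^2$ subject to $By\le0$ and $-\zeta\le0$. The gradients at the origin are again given by (5), so the preceding paragraph applies. At $x^\nu=t_\nu e_\zeta$, the data differ from $\xi(B,t_\nu,w_\nu)$ by $O(w_\nu)$. Finally, $w_\nu=o(t_\nu^\kappa)$ for every $\kappa$. □

### 3.2 A System That Reads Digits

Fix integers $k\ge1$, $K\ge2$, and $Q\ge4K$, and let $\beta_j=Q^{-j}$. We consider parameters of the form

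$$\theta=\sum_{j=1}^k\sigma_j\beta_j+\tau\beta_{k+1},\qquad \sigma_j\in\{0,\dots,K-1\},\quad\tau\in\{0,1\}. \tag{6}$$

The truncations $\theta_j=\sum_{i\le j}\sigma_i\beta_i$ satisfy

$$0\le\theta-\theta_j\le\frac{K-1}{Q-1}\,\beta_j\le\frac KQ\,\beta_j\le\frac{\beta_j}4,\qquad j=0,\dots,k. \tag{7}$$

For any real $\theta$, put $r_0=\theta$ and consider the following system in the unknowns $r_1,\dots,r_k,u_1,\dots,u_k$:

$$u_j>2\sigma\beta_jr_{j-1}-\sigma^2\beta_j^2+\tfrac12\beta_j\,|r_{j-1}-\sigma\beta_j-r_j|,\qquad j=1,\dots,k,\quad\sigma=0,\dots,K-1, \tag{8a}$$

$$\sum_{j=1}^ku_j<\theta^2. \tag{8b}$$

Each condition in (8a) is a pair of linear inequalities. Homogenizing with a new unknown $v_0>0$ gives a system $B(\theta)v>0$ that is solvable exactly when (8) is. The matrix $B(\theta)$ has $2Kk+2$ rows and $2k+1$ columns, and its entries are polynomials in $\theta$ of degree at most two.

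**Lemma 4** *For $\theta$ of the form (6), the system $B(\theta)v>0$ is solvable if and only if $\tau=1$.*

*Proof.* Put $\bar r_j=\theta-\theta_j$ and

$$\bar u_j=\bar r_{j-1}^2-\bar r_j^2=2\sigma_j\beta_j\bar r_{j-1}-\sigma_j^2\beta_j^2.$$

Then $\sum_j\bar u_j=\theta^2-\tau\beta_{k+1}^2$.

Suppose that $\tau=1$, and take $r_j=\bar r_j$. With $a=(\sigma_j-\sigma)\beta_j$, the right-hand side of (8a) is

$$\bar r_{j-1}^2-(a+\bar r_j)^2+\tfrac12\beta_j|a|=\bar u_j-\left(a^2+2a\bar r_j-\tfrac12\beta_j|a|\right).$$

Either $a=0$ or $|a|\ge\beta_j$, so the expression in parentheses is nonnegative by (7). Any $u_j$ slightly larger than $\bar u_j$ therefore solves (8).

Suppose that $\tau=0$ and that (8a) holds. Put $\delta_j=r_j-r_{j-1}+\sigma_j\beta_j$, so that $r_j=\bar r_j+\sum_{i\le j}\delta_i$. Taking $\sigma=\sigma_j$ in (8a) gives

$$u_j>\bar u_j+2\sigma_j\beta_j\sum_{i<j}\delta_i+\tfrac12\beta_j|\delta_j|.$$

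We sum over $j$, and use $\sum_{j>i}\sigma_j\beta_j=\bar r_i$ together with (7), to obtain

$$\sum_ju_j>\theta^2+\sum_i\left(2\bar r_i\delta_i+\tfrac12\beta_i|\delta_i|\right)\ge\theta^2.$$

Thus (8b) fails. □

### 3.3 Counting the Rounds

We can now prove the main result.

**Theorem 2** *Let $m\ge n\ge7$ and $p=0$. Suppose that an $(R,W,D)$-scheme, with any precision $\epsilon\in(0,1)$, either identifies a sufficient subset on $\mathcal C$ or stably identifies a sufficient subset on $\mathcal Q$. Then*

$$R>\left\lfloor\frac{n-3}4\right\rfloor\frac{\log\lfloor2m/n\rfloor}{\log(4mWD)}. \tag{9}$$

*Proof.* Let $k=\lfloor(n-3)/4\rfloor$ and $K=\lfloor2m/n\rfloor$. Applied to $B(\theta)$, Lemmas 2 and 3 give problems with $4k+3\le n$ variables and $2Kk+3\le m$ constraints. We reach exactly $m$ constraints by repeating rows of $B(\theta)$. We reach exactly $n$ variables by adding variables that appear only through squares in the objective and that are zero at all points considered.

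Choose an integer $Q\ge4K$ so large that

$$\Big|\prod_{l=1}^{2D}(1+\eta_l)^{-1}-1\Big|\le\epsilon\quad\text{for all complex }\eta_l\text{ with }|\eta_l|\le2K/Q. \tag{10}$$

There are finitely many parameters (6). By Lemmas 2–4, a single large $\nu$ therefore has the following property. For every such $\theta$, on the input

$$\xi_\theta=\xi(B(\theta),t_\nu,w_\nu),$$

the event

$$\text{the output contains }m\text{ if and only if }\tau=1 \tag{11}$$

has probability at least $2/3$. We fix this $\nu$. The vector $\xi_\theta$ is defined for all $\theta$, and each polynomial $P$ named by the scheme yields a univariate polynomial $\hat P(\theta)=P(\xi_\theta)$ of degree at most $2D$.

Let $\ell=\lceil\log_K(8kWD)\rceil$, and suppose for contradiction that $R\ell\le k$. Draw $\sigma_1,\dots,\sigma_k,\tau$ independently and uniformly. Define the *ideal run* of the scheme by answering each query $P$ of round $i$ with $\hat P(\theta_{i\ell})$. This run does not depend on $\tau$. Call its round $i$ *bad* if some $\hat P\not\equiv0$ queried in that round has a complex root at distance less than $\beta_{i\ell}/2$ from $\theta_{i\ell}$.

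Condition on the random bits of the scheme and on the first $(i-1)\ell$ digits. These determine the queries of round $i$, whose nonzero polynomials $\hat P$ have at most $2WD$ roots in all. The point $\theta_{i\ell}$ is then uniform on $K^\ell$ distinct integer multiples of $\beta_{i\ell}$. Each root lies at distance less than $\beta_{i\ell}/2$ from at most one of them. So round $i$ is bad with probability at most

$$2WD/K^\ell\le1/(4k).$$

Since $R\le k$, with probability at least $3/4$ no round is bad.

Suppose that round $i$ is not bad, and let $\hat P\not\equiv0$ be one of its polynomials, with roots $\alpha_l$. Then

$$\frac{\hat P(\theta)}{\hat P(\theta_{i\ell})}=\prod_l\left(1+\frac{\theta-\theta_{i\ell}}{\theta_{i\ell}-\alpha_l}\right),$$

and by (7) each fraction on the right has modulus at most $2K/Q$. By (10), the ideal reply is an admissible reply for the input $\xi_\theta$, for both values of $\tau$. The same is trivially true when $\hat P\equiv0$.

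Now run the scheme on $\xi_\theta$. Answer a query $P$ in round $i$ with $\hat P(\theta_{i\ell})$ when this is admissible, and with the exact value otherwise. If no round of the ideal run is bad, the two runs coincide, and the output does not depend on $\tau$. The event (11) thus has probability at most $1-\frac34\cdot\frac12=\frac58<\frac23$, a contradiction.

Hence $R>k/\ell$. Since $2Kk\le m$, we have $\ell\le\log(8KkWD)/\log K\le\log(4mWD)/\log K$, and (9) follows. □

For polynomial $W$ and $D$, the bound is $\Omega(n/\log n)$ when $m=n$ and $\Omega(n)$ when $m=n^2$.

Tolerating false positives and false negatives does not remove the obstacle. Replace the last constraint by $100m$ copies of itself, and divide its multiplier equally among them. The problems remain in their classes. A scheme that misclassifies at most 49 percent of all constraints is right about a majority of the copies, so it decides (11). It is therefore subject to (9), with $m$ the number of constraints before copying.

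### 3.4 Exact Reuse of Intermediate Results

In Definition 1, a number computed in one round enters later rounds only after rounding, unless it is recomputed from the data within the degree bound. We now lift this restriction.

A *scheme with exact storage* keeps a list of real numbers, which initially holds the data. In each round it appends at most $W$ numbers and observes them with precision $\epsilon$. Each new number is a quotient, with nonzero denominator, of two polynomials of degree at most $F$ in at most $F$ numbers from the list. With $F=q^2+q$, a round can solve exactly a nonsingular system of order $q$ whose entries are earlier results.

**Corollary 1** *Let $m\ge n\ge7$ and $p=0$. If a scheme with exact storage performs either task of Theorem 2 in $R$ rounds, then*

$$R\,\big(\log(8mW)+2R\log F\big)>\lfloor(n-3)/4\rfloor\,\log\lfloor2m/n\rfloor.$$

*In particular, $R=\Omega(\sqrt n)$ when $m=n^2$, $F$ is polynomial in $n$, and $W\le n^{\sqrt n}$.*

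*Proof.* We claim that after $i$ rounds each listed number is a quotient of polynomials in $\xi$ of degree at most $F^{2i}$, whose denominator is nonzero at the input. This is clear for $i=0$. For the inductive step, multiply the numerator and denominator of a new number by the $F$th powers of the denominators of its at most $F$ arguments. The degree grows by a factor of at most $F^2$.

Querying the numerator and denominator with precision $\epsilon/3$ gives their quotient with precision $\epsilon$. The scheme is thus simulated by an $(R,2W,F^{2R})$-scheme, to which (9) applies. □

## 4 A Matching Upper Bound

We now show that Theorem 2 is sharp in its model. The active set can be read from the signs of exponentially many minors, so we begin with a method for finding many signs in few rounds.

### 4.1 Determining Many Signs

**Lemma 5** *Let $P_1,\dots,P_s$ be real polynomials of degree at most $d\ge1$ in $N$ variables, with $s\ge2$. Let $T\ge2$ and $H=\lfloor\log_Ts\rfloor+1$. There is a deterministic procedure, in the model of Definition 1, that determines the signs of all $P_i(\xi)$ for every $\xi\in\mathbb R^N$. It uses $2H$ rounds, width $O(TN\log^2(sd))$, degree $O(d\log s)$, and precision $\epsilon=16^{-H}$.*

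*Proof.* For real $y$ and $y'$, let $\Delta(y,y')$ be $|\ln(y/y')|$ if $yy'>0$, zero if $y=y'=0$, and $+\infty$ otherwise. This function satisfies the triangle inequality. For $a>0$,

$$\Delta(y,y')>a\iff\big(y-\exp(a)\,y'\big)\big(y-\exp(-a)\,y'\big)>0. \tag{12}$$

Put

$$E_a(\xi,\xi')=\{i\mid\Delta(P_i(\xi),P_i(\xi'))>a\}.$$

Call a point *compatible* if all replies received so far are admissible for it. The true input is always compatible.

The procedure has $H$ stages of two rounds each. With $a_j=16^{j-H}$, we maintain the following property after $j$ stages:

$$|E_{a_j}(\xi,\xi')|\le s/T^j\quad\text{for all compatible }\xi,\xi'. \tag{13}$$

This is trivial for $j=0$. For $j=H$ the right-hand side is less than one, so all compatible points have the same sign vector, which we return.

Assume (13) for some $j<H$. Write $a=a_j\le1/16$ and $M=s/T^j\ge1$, and select a compatible point $\eta$.

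*A test for groups of indices.* Let $q=\lceil\log_4s\rceil+1$. For $G\subset\{1,\dots,s\}$, define

$$Z_G=\sum_{i\in G,\ P_i(\eta)=0}P_i^2,\qquad Y_G=\sum_{i\in G,\ P_i(\eta)\ne0}\left(\frac{P_i/P_i(\eta)-1}{2a}\right)^{2q}.$$

Say that $G$ is *flagged* if the reply to $Z_G$ is nonzero or the reply to $Y_G$ is at least $2s$. Let $\xi$ be any point for which these two replies are admissible.

- If $G$ misses $E_a(\xi,\eta)$, then $Z_G(\xi)=0$. Also $Y_G(\xi)\le s$, because $\exp(a)-1\le2a$. So $G$ is not flagged.
- If $G$ meets $E_{8a}(\xi,\eta)$, then $Z_G(\xi)>0$ or $Y_G(\xi)\ge4^q\ge4s$, because $1-\exp(-8a)\ge4a$. So $G$ is flagged.

*Choice of groups.* Call a pair $(\xi,\xi')$ of currently compatible points *distant* if $E=E_{16a}(\xi,\xi')$ has more than $M/T$ elements. For such a pair, let

$$U=E_a(\xi,\eta)\cup E_a(\xi',\eta).$$

Then $E\subset U$ by the triangle inequality, and $|U|\le2M$ by (13). Say that $G$ *isolates* the pair if $G\cap U$ consists of a single index and this index lies in $E$.

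Form $G$ by including each index independently with probability $1/(4M)$. It isolates a given distant pair with probability at least

$$|E|\cdot\frac1{4M}\cdot\left(1-\frac{|U|}{4M}\right)\ge\frac1{8T}.$$

By (12), the sets $E$ and $U$ are determined by the signs of $3s$ polynomials of degree at most $2d$ in the $2N$ variables $(\xi,\xi')$. So at most $(6C_0sd)^{2N}$ pairs $(E,U)$ occur. By a union bound, there is a family $\mathcal G$ of $O(TN\log(sd))$ groups such that every distant pair is isolated by some member. We fix such a family.

*The two rounds.* In the first round, for each $G\in\mathcal G$ and each binary position, we test the subgroup of those $i\in G$ whose binary digit in that position is one. Let $i(G)$ be the integer that has ones in exactly the flagged positions. In the second round, we query $P_{i(G)}$ for each $G\in\mathcal G$ with $1\le i(G)\le s$. The width and degree are as stated.

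Suppose that both members of a distant pair $(\xi,\xi')$ remain compatible. Take $G\in\mathcal G$ with $G\cap U=\{i\}$ and $i\in E$. By the triangle inequality, $i$ lies in $E_{8a}(\xi,\eta)$ or in $E_{8a}(\xi',\eta)$; say the former. No other index of $G$ lies in $E_a(\xi,\eta)$. A tested subgroup of $G$ is therefore flagged exactly when it contains $i$, and so $i(G)=i$.

Thus $P_i$ was queried, and the reply is admissible for both points. Consequently

$$\Delta(P_i(\xi),P_i(\xi'))\le\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon<16a,$$

which contradicts $i\in E$. No distant pair survives, so (13) holds for $j+1$. □

### 4.2 From Signs to the Active Set

We use the function minimized in [11, Subsection 3.3],

$$\rho(x,\mu,\lambda)=c_-^T\lambda+e^Tc_++\|h\|_1+\|g+J^T\mu+A^T\lambda\|_1,$$

where all functions are evaluated at $x$. The following variant of the test in [11] needs no bound on the multipliers.

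**Lemma 6** *Consider a problem in $\mathcal P$. For all $x$ near $x^*$, we have $i\notin\mathcal A^*$ if and only if $c_i(x)<0$ and there is $(\mu,\lambda)$ with*

$$\lambda\ge0,\qquad\rho(x,\mu,\lambda)\le c_i(x)^4. \tag{14}$$

*Proof.* If $i\notin\mathcal A^*$, then $c_i(x)$ stays negative and bounded away from zero, while $\rho(x,\mu^*,\lambda^*)\to0$ as $x\to x^*$. So (14) is solvable.

Let $i\in\mathcal A^*$, and suppose that $c_i(x)<0$ and that (14) holds. When $c_j<0$ we have $\min(\lambda_j,-c_j)\le(-c_j\lambda_j)^{1/2}$. The Cauchy-Schwarz inequality then gives $\psi\le\rho+\sqrt{m\rho}$, as in [11, Lemmas 2 and 3]. With a local Lipschitz constant $L$ for $c_i$, Theorem 1 yields

$$0<|c_i(x)|\le L\|x-x^*\|\le L\bar C\left(c_i(x)^4+\sqrt m\,c_i(x)^2\right).$$

This is impossible near $x^*$, where $c_i(x)$ is small. □

**Theorem 3** *There is an absolute constant $C$ with the following property. If $m\ge n\ge p$, $W\ge Cm^5$, and $D\ge Cm^2$, then some deterministic $(R,W,D)$-scheme with precision $2^{-Cn}$ identifies $\mathcal A^*$ on $\mathcal P$, with*

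$$R\le C\left(1+\frac{n\log(2m/n)}{\log W}\right).$$

*Proof.* In the first round we find the signs of the components of $c$ and $h$. Condition (14) is solvable exactly when the equations

$$\begin{aligned}
A^T\lambda+J^T(\mu'-\mu'')-u+v&=-g,\\
c_-^T\lambda+e^Tu+e^Tv+r&=c_i^4-e^Tc_+-\|h\|_1
\end{aligned}$$

have a nonnegative solution $(\lambda,\mu',\mu'',u,v,r)$. Given the signs already found, all coefficients and right-hand sides are polynomials in $\xi$ of degree at most four.

The coefficient matrix has full row rank $n+1$, because of the columns for $v$ and $r$. A nonnegative solution therefore exists if and only if some basic solution is nonnegative. Append the $m$ right-hand sides to the coefficient matrix, which gives at most $7m$ columns. By Cramer's rule, the signs of the maximal minors of this matrix decide (14) for every $i$.

These minors have degree at most $d=4(n+1)$. Their number $s$ satisfies

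$$\log s\le\log\binom{7m}{n+1}=O(n\log(2m/n))=O(m).$$

Since $N=O(m^2)$, Lemma 5 finds their signs with width $O(Tm^4)$ and degree $O(m^2)$. For $C$ large enough, we may take $T=W^{1/5}$. Then

$$H=O\left(1+\frac{n\log(2m/n)}{\log W}\right)=O(n),$$

which gives the stated number of rounds and the stated precision. We return the set prescribed by Lemma 6. □

Combining the two bounds gives (2).

**Corollary 2** *Let $m\ge n\ge7$, $p=0$, $W=D=S\ge Cm^5$, and $0<\epsilon\le2^{-Cn}$. The least number of rounds needed to identify $\mathcal A^*$ on $\mathcal P$, and the least number needed to identify a sufficient subset on $\mathcal C$, are both*

$$\Theta\left(1+\frac{n\log(2m/n)}{\log S}\right),$$

*with or without randomization.*

*Proof.* A scheme for the first task also performs the second, so Theorem 3 gives the upper bound for both. For the lower bound, apply (9) with $\lfloor(n-3)/4\rfloor\ge n/10$, $\log\lfloor2m/n\rfloor\ge\frac12\log(2m/n)$, and $\log(4mS^2)=O(\log S)$. The strict inequality in (9) also gives $R\ge1$. □

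The scheme of Theorem 3 uses sums with exponentially many terms, and we have placed no bound on the work needed to choose them. It shows that the lower bound cannot be raised within the model. It does not show that $O(n)$ ordinary linear solves suffice.

For $m=n^2$ and $W=\lfloor n^{\sqrt n}\rfloor$, the same scheme takes $O(\sqrt n)$ rounds, so Corollary 1 is also sharp at that width.

## 5 Conclusions

Weakening linear independence to MFCQ leaves identification from a primal point possible, but it changes the cost. With $n^2$ constraints, fixed precision, and sufficiently large polynomial width and degree, the number of rounds rises from one to $\Theta(n)$. This order is not lowered by convexity, strict complementarity, or randomization, nor by asking only for a sufficient subset. In this sense the linear programming scheme of [11] cannot be simplified to a few linear solves.

The bounds concern the worst case over problems and nearby points, and they do not rule out inexpensive schemes for typical problems. They do not cover schemes that use second derivatives or that choose their precision according to the data. The hard programs with exact data are $C^\infty$ but not analytic, and our result for quadratic programs assumes stability under noise. For schemes with exact storage, with $m=n^2$ and polynomial $W$ and $F$, a gap remains between the lower bound $\Omega(\sqrt n)$ and the upper bound $O(n)$.

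## A Proof of Lemma 1

Let $G(\tau)=\exp(-\tau)(1+a\cos\tau+a\sin\tau)$. Put $\varphi(t)=G(1/t)$ for $t>0$ and $\varphi(t)=0$ for $t\le0$. Each derivative of $\varphi$ on $(0,\infty)$ is bounded by $\exp(-1/t)$ times a polynomial in $1/t$, so $\varphi$ is $C^\infty$. We have

$$G'(\tau)=-\exp(-\tau)(1+2a\sin\tau),\qquad G''(\tau)=\exp(-\tau)(1+2a\sin\tau-2a\cos\tau).$$

With $\tau=1/t$, the first derivative is $\varphi'(t)=-\tau^2G'(\tau)$. Setting $\tau=2\pi\nu$ gives $\varphi(t_\nu)=(1+a)\exp(-2\pi\nu)$ and $\varphi'(t_\nu)=w_\nu$.

Since $0\le a\le1/8$,

$$\varphi''(t)=\tau^3\big(\tau G''(\tau)+2G'(\tau)\big)\ge\tau^3\exp(-\tau)\,\frac{\tau-5}2.$$

Thus $\varphi''\ge0$ on $(-\infty,1/5]$. Multiply $\varphi''$ by a nonnegative $C^\infty$ function that equals one on $(-\infty,1/6]$ and zero on $[1/5,\infty)$, and integrate twice from the origin. The resulting function $\phi_a$ is convex and $C^\infty$. It agrees with $\varphi$ on $(-\infty,1/6]$, which contains every $t_\nu$. □
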